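# An Entropy Threshold for the Number of Lags in Nearest-Neighbor Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed embedding dimension, the rate of kernel prediction is governed by the dimension of the design measure, which suggests that superfluous lags are harmless. We let the number $p$ of lags grow with the sample size $n$, with $p=O(\log n)$. We study the Euclidean $\ell$-nearest-neighbor predictor, with nonrandom $\ell=o(n)$, at an independent test trajectory. The series is assumed to be a noise-free Hölder function of a mixing subshift of finite type with a Gibbs measure, and to have the same entropy $\kappa>0$ as that measure. This covers the full logistic map, Cantor-type series, and mixing Axiom A attractors in delay coordinates. There is a threshold at $p=\kappa^{-1}\log(n/\ell)$. If $p$ stays below it by a constant factor, a series obeying a Hölder recursion of order at most $p$ is predicted with an error that is a power of $\ell/n$. If $p$ exceeds it by a constant factor, the predictor is inconsistent. Under a nonlattice condition we identify the limit in the second case. The responses of the neighbors behave as draws from the Bayes filter for a Gaussian measurement noise that is not present in the data. The variance of this noise is determined by the slope of a rate-distortion function.

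*AMS subject classifications:* 62G08; 62M20; 37D35; 37M10; 60F10.

*Key words and phrases:* embedding dimension; singular design; nonlinear prediction; entropy; Gibbs measure; equivalence of ensembles.

## 1. INTRODUCTION

Let $\{x_t\}$ be a stationary time series. Form the pairs $X_i=(x_{i-1},\dots,x_{i-p})$ and $Y_i=x_i$ for $1\le i\le n$. At a point $\mathbf x\in\mathbb R^p$, the $\ell$-nearest-neighbor predictor is

$$\hat m(\mathbf x)=\frac1\ell\sum_{i\in\mathcal N}Y_i,\tag{1.1}$$

where $\mathcal N$ indexes the $\ell$ vectors $X_i$ closest to $\mathbf x$ in Euclidean norm, with ties broken arbitrarily. This is the Nadaraya–Watson estimator with a uniform kernel and a local bandwidth.

Lu (1999) showed that the rate of the Nadaraya–Watson estimator depends on the pointwise dimension of the design measure rather than on $p$. For a chaotic series that dimension stops growing once $p$ is large, and he concluded that forecasts can remain accurate however many lags are used. As evidence he applied (1.1) to a slightly noisy Hénon series with $n=2000$, $\ell=15$ and $p\le8$. His theorems keep $p$ fixed, however, and his numbers show a drift. The root mean squared error of the 17 forecasts in his Table I rises from 0.024 at $p=2$ to 0.096 at $p=8$. We therefore ask: *how many lags can the predictor carry, and what does it estimate once there are too many?*

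Under the conditions of Section 2, the answer to the first question is $\kappa^{-1}\log(n/\ell)$, where $\kappa$ is the entropy of the series. The dimension of the design plays no part in it. For the second question we add a nonlattice condition. The predictor then behaves like a statistician who knows the law of the series exactly but wrongly believes that the past was measured with Gaussian error. The size of this imaginary error is set by the ratio $\log(n/\ell)/p$.

Work on singular designs and delay-coordinate prediction has mostly kept $p$ fixed; see Barański, Gutman and Śpiewak (2022, 2024) and Schafgans and Zinde-Walsh (2026). It is well known that each lag multiplies small-ball probabilities by an entropy factor (Grassberger and Procaccia, 1983), and that exact matches in a record of length $n$ have length about $\kappa^{-1}\log n$ (Ornstein and Weiss, 1993). Viswanath, Liang and Serkh (2013) used the latter fact to study forecast horizons. The positive half of Theorem 1 is a routine consequence of these ideas.

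The absence of an exact match does not by itself spoil a forecast, because only the last few lags matter. The theory of approximate string matching gives the distance to the best match (Yang and Kieffer, 1998; Dembo and Kontoyiannis, 2002) and its statistics averaged over the window (Zamir and Rose, 2001). Biroli and Mézard (2024) analyzed kernel density estimates from independent samples when the dimension is proportional to $\log n$. These results do not describe the *end* of the matching window, and the forecast depends on that end. To our knowledge, the negative half of Theorem 1 and the limit in Theorem 2 are new.

Our main tool is a conditional limit theorem of the kind proved by Van Campenhout and Cover (1981) for independent variables and by Dobrushin and Tirozzi (1977) for lattice systems. Here it is needed at the boundary of a system in a random field, and the sample consists of overlapping windows. We use a counting argument in the spirit of the ratio limit theorem of Chung and Erdős (1951). The product form of the limit is familiar from Aaronson, Nakada, Sarig and Solomyak (2002).

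Section 2 gives the setup, Sections 3 and 4 the theorems, and Section 5 examples. Proofs are in the Appendix.

## 2. A GENERAL SETUP

### 2.1. Conditions on the Series

Let $\Sigma$ be a topologically mixing two-sided subshift of finite type, with shift $S$. A function on $\Sigma$ is Hölder if, for some $\theta<1$, it varies by at most $C\theta^k$ when the coordinates in $[-k,k]$ are fixed. Two points of $\Sigma$ are *homoclinic* if they differ in finitely many coordinates.

(A) The series is $x_t=x_t(\eta)=\phi(S^t\eta)$. Here $\phi$ is Hölder, and $\eta$ is drawn from the Gibbs measure $\mu$ of a Hölder potential $U$.

(B) The Kolmogorov–Sinai entropy $\kappa$ of $\{x_t\}$ is positive and equals the entropy of $\mu$.

The next two conditions are imposed only where stated.

(C) There are an integer $p_0$ and a function $m$, Hölder with exponent $s$, such that $x_t=m(x_{t-1},\dots,x_{t-p_0})$.

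(D) The numbers $\sum_{t\in\mathbb Z}\{x_t(\zeta)-x_t(\zeta')\}^2$, taken over all homoclinic pairs $\zeta,\zeta'$, are not contained in $c\mathbb Z$ for any $c>0$.

*Remark 1.* The equality in (B) holds whenever the map from $\eta$ to the sequence $\{x_t(\eta)\}$ is finite-to-one off a null set.

The test series is $x^*_t=x_t(\omega)$, where $\omega$ has law $\mu$ and is independent of $\eta$. We write $\hat m$ for (1.1) evaluated at $\mathbf x=(x^*_{-1},\dots,x^*_{-p})$. Its target is $x_0^*$. The integers $p=p_n$ and $\ell=\ell_n$ are nonrandom. Put

$$H(\eta)=H_p^\omega(\eta)=\sum_{t=-p}^{-1}\{x_t(\omega)-x_t(\eta)\}^2,\qquad F(r)=F_p^\omega(r)=\mu\{H\le r\}.$$

Thus $\|X_i-\mathbf x\|^2=H(S^i\eta)$, and $F(h^2)$ is the design probability of the ball of radius $h$ about $\mathbf x$.

### 2.2. A Fictitious Filter

For $\beta\ge0$ define

$$G_{\beta,p}^\omega(d\eta)=Z_p^{-1}e^{-\beta H(\eta)}\mu(d\eta),\qquad Z_p=\int e^{-\beta H}\,d\mu .\tag{2.1}$$

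Suppose that $x^*_{-p},\dots,x^*_{-1}$ were readings of a hidden series with law (A), each corrupted by an independent $N(0,1/(2\beta))$ error. Then (2.1) would be the posterior law of that series.

**LEMMA 1.** *Under* (A), *for every $\omega$ and every $\beta\ge0$, the measures $G^\omega_{\beta,p}$ converge weakly as $p\to\infty$ to a probability measure $G_\beta^\omega$.*

Let $\pi_\beta^\omega$ be the law of $x_0$ under $G_\beta^\omega$, with mean $m_\beta(\omega)$ and variance $v_\beta(\omega)$. Then $m_\beta$ is the optimal one-step filter for the fictitious noise, applied to clean data. For $\beta=0$ it is the constant $Ex_0$.

### 2.3. A Lemma on Small Balls

**LEMMA 2.** *Under* (A) *and* (B) *there is a convex nonincreasing function $R$ on $(0,\infty)$ such that, for almost every $\omega$ and all $D>0$,*

$$-p^{-1}\log F_p^\omega(Dp)\to R(D).$$

*Moreover $R(0+)=\kappa$, and $R(D)=0$ for large $D$.*

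This is a version of the generalized asymptotic equipartition property; see Dembo and Kontoyiannis (2002). The function $R$ is the rate-distortion function of a random codebook drawn from the series itself. For $0\le a<\kappa$, let $D_a$ be the smallest solution of $R(D)=a$.

## 3. THE THRESHOLD

**THEOREM 1.** *Assume* (A), (B) *and $\ell/n\to0$.*

(i) *Suppose that* (C) *holds, $p\ge p_0$, and $\liminf p^{-1}\log(n/\ell)>\kappa$. Then $\hat m-x_0^*=O_p((\ell/n)^c)$ for some $c>0$.*

(ii) *Suppose that $p=O(\log n)$ and $\limsup p^{-1}\log(n/\ell)<\kappa$. Then $\liminf E(\hat m-x_0^*)^2>0$.*

The proof is in Subsection A.6. In particular, let $p\sim\gamma\log n$ and assume (A)–(C). If $\gamma\kappa<1$, the single nearest neighbor is consistent. If $\gamma\kappa>1$, no choice of $\ell=o(n)$ is consistent, although $x_0^*$ is an exact function of the first $p_0$ coordinates of $\mathbf x$.

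## 4. BEYOND THE THRESHOLD

**THEOREM 2.** *Assume* (A), (B) *and* (D). *Then $R$ is continuously differentiable. The function $\beta(a)=-R'(D_a)$ is continuous and nondecreasing on $[0,\kappa)$, vanishes only at $0$, and tends to infinity as $a\uparrow\kappa$.*

*Suppose further that $\ell/n\to0$, $p=O(\log n)$, and*

$$p^{-1}\log(n/\ell)\to a\in[0,\kappa).$$

*Put $\beta=\beta(a)$. Then the following hold conditionally on $\omega$, for almost every $\omega$.*

(i) *If $\ell\to\infty$, then $\hat m\to m_\beta(\omega)$ in probability.*

(ii) *If $\ell$ is fixed, the responses of the $\ell$ neighbors, ordered by distance, converge jointly in law to $\ell$ independent draws from $\pi_\beta^\omega$.*

*Consequently $E(\hat m-x_0^*)^2\to E(m_\beta-x_0^*)^2+\ell^{-1}Ev_\beta$, where the last term is omitted in case* (i).

The proof is in Subsection A.7. As lags are added beyond the threshold, the fictitious variance $1/(2\beta)$ rises continuously from zero to infinity. Averaging over more neighbors removes the term $\ell^{-1}Ev_\beta$, but it does not remove the bias.

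The same limit arises with a global bandwidth.

**COROLLARY 1.** *Assume* (A), (B) *and* (D). *Let $k\ge0$ be continuous on $[0,1]$ and zero on $(1,\infty)$, with $k(1)>0$. Let $p\to\infty$ and $h^2=Dp$, where $0<R(D)<\liminf p^{-1}\log n$. Then, for almost every $\omega$,*

$$\frac{\sum_iY_i\,k(\|X_i-\mathbf x\|/h)}{\sum_ik(\|X_i-\mathbf x\|/h)}\to m_{-R'(D)}(\omega)\quad\text{in probability}.$$

## 5. EXAMPLES

**5.1. EXAMPLE 1 (Cantor-type series).** Let $x_t=(\alpha-1)\sum_{i\ge1}\alpha^{-i}\eta_{t+i}$, where $\alpha>2$ and the $\eta_i$ are independent fair bits. The marginal law is the one used in Lu's first example. Conditions (A)–(C) hold with $p_0=1$ and $\kappa=\log2$.

Changing bit $j$ from 0 to 1 adds a vector $e_j$ to the series, and $\langle e_0,e_j\rangle=c\alpha^{-j}$ for $j>0$, with $c>0$. Both numbers $\|e_0\pm e_j\|^2$ occur in (D), and they differ by $4c\alpha^{-j}$. Hence (D) holds. The threshold is $\log_2(n/\ell)$ for every $\alpha$, although the design dimension $\log2/\log\alpha$ can be arbitrarily small.

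**5.2. EXAMPLE 2 (Logistic map).** Let $x_t=4x_{t-1}(1-x_{t-1})$, with the arcsine law. The substitution $x=\sin^2(\pi u/2)$ gives the tent map, whose itinerary is a sequence of fair bits. So (A)–(C) hold with $\kappa=\log2$.

Take an orbit with $x_0=\frac12-\epsilon$ and change its symbol at time 0. This moves $x_0$ to $\frac12+\epsilon$, leaves the future unchanged, and moves $x_{-j}$ by $O(\epsilon2^{-j})$. The sums in (D) therefore take arbitrarily small positive values, and both theorems apply.

**5.3. EXAMPLE 3 (Strange attractors).** Take a mixing Axiom A attractor of a $C^2$ diffeomorphism, other than a fixed point, with its SRB measure. Observe it through a smooth function for which some delay map is an embedding. Markov partitions give (A) and (B) (Bowen, 1975), and the embedding gives (C). Theorem 1 applies, with $\kappa$ equal to the sum of the positive Lyapunov exponents. Theorem 2 applies when the observation function also satisfies (D).

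Lu's noisy Hénon series lies outside our assumptions, so the following comparison is only heuristic. With the usual numerical value $\kappa\approx0.42$, the threshold for $n=2000$ and $\ell=15$ is about 12. His table stops at $p=8$.

## 6. CONCLUDING REMARKS

In the setting studied here, entropy rather than dimension decides how many lags an isotropic predictor can carry. The obstruction belongs to the Euclidean distance, since a procedure that discards the superfluous lags avoids it.

We have not treated the critical case $a=\kappa$, windows much longer than $\log n$, data-dependent choices of $\ell$, or the exact limit when (D) fails. Extensions to dynamical noise and to Hénon-type attractors would also be of interest.

## APPENDIX: PROOFS

A *cylinder* $[w]$ fixes an admissible word $w$ on a finite interval. For a cylinder $A$, put $F_A(r)=\mu(A\cap\{H\le r\})$. The positive constants $C$ and $c$ may change from line to line.

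### A.1. Proof of Lemma 1

Let $w,w'$ be words on the same interval, with the same first letter and the same last letter. Let $\tau:[w]\to[w']$ replace $w$ by $w'$. We use two standard properties of $\mu$ (Bowen, 1975, Chap. 1; Ruelle, 1978, Chap. 5). First, for Borel sets $B\subset[w]$,

$$\mu(\tau B)=\int_B\exp\Big\{\sum_{t\in\mathbb Z}\big(U(S^t\tau\eta)-U(S^t\eta)\big)\Big\}\,\mu(d\eta).\tag{A.1}$$

Second, suppose that $B$ depends on the coordinates up to $t$ and $B'$ on those from $t+j$ onward, where $j\ge1$. Then

$$|\mu(B\cap B')-\mu(B)\mu(B')|\le C\theta^j\mu(B)\mu(B').\tag{A.2}$$

We take one $\theta<1$ that serves for $\phi$, $U$ and (A.2). The measure $\mu$ has full support and is ergodic for every power of $S$. Fix $g$ such that $C\theta^g\le\frac12$ in (A.2), and such that any two letters can be joined through exactly $g$ intermediate letters. For an interval $K$, let $K^+$ be its enlargement by $g$ sites on each side.

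Let $z$ be a sequence with values in the range of $\phi$, and let $I$ be a finite or infinite interval. Put

$$U_t=U\circ S^t-\beta1_I(t)(z_t-x_t)^2 .$$

Call a probability measure *$(z,I)$-Gibbs* if it satisfies (A.1) with $U_t$ in place of $U\circ S^t$. The measure (2.1) is $(x(\omega),[-p,-1])$-Gibbs.

The functions $U_t$ are uniformly bounded, and they vary by at most $C\theta^k$ when the coordinates in $[t-k,t+k]$ are fixed. For a word $w$ on $K$, let $\mathcal E(w)=\sum_{t\in K}U_t(\eta^w)$, where $\eta^w$ is any point of $[w]$. Fix the coordinates outside $K^+$. Every $w$ then has at least one and at most $C$ admissible completions. Up to a term that does not depend on $w$, each completion has log-weight $\mathcal E(w)+O(1)$. Hence every $(z,I)$-Gibbs measure $G$ satisfies

$$C^{-1}\le\frac{G([w]\mid\text{coordinates outside }K^+)}{e^{\mathcal E(w)}/\sum_{w''}e^{\mathcal E(w'')}}\le C.\tag{A.3}$$

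The constant is independent of $z$, $I$ and $K$, and is uniform for bounded $\beta$. In particular, the conditional probability in (A.3) is at least $e^{-C|K|}$. We call this the *finite energy* property.

By (A.3), any two $(z,I)$-Gibbs measures satisfy $G\le C^2G'$. Let $C_*$ be the least constant for which $G\le C_*G'$ holds for all such pairs. If $C_*>1$, then $(C_*G'-G)/(C_*-1)$ is again $(z,I)$-Gibbs. Comparing $G$ with this measure gives $G\le C_*^2(2C_*-1)^{-1}G'$, which contradicts the minimality of $C_*$. So there is at most one $(z,I)$-Gibbs measure.

For each $\tau$, the exponent in the identity for $G^\omega_{\beta,p}$ converges uniformly as $p\to\infty$. Every weak limit point is therefore $(x(\omega),(-\infty,-1])$-Gibbs, and uniqueness proves the lemma. ∎

### A.2. Proof of Lemma 2

For an interval $I$, let $\bar H_I(\eta)$ be the maximum of $\sum_{t\in I}\{x_t(\omega)-x_t(\eta')\}^2$ over all $\eta'$ that agree with $\eta$ on $I$. It exceeds the value at $\eta$ by at most a constant $C_0$. In particular $\bar H_I(\omega)\le C_0$.

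Put $C_1=g(\max\phi-\min\phi)^2$, and for $p>g$ define

$$b_p^D(\omega)=\log2-\log\mu\{\bar H_{[g-p,-1]}\le Dp-C_1\}.$$

Once $Dp\ge C_0+C_1$, this event contains the cylinder of $\omega$, so $b_p^D\le Cp$. Joining two blocks across a gap of $g$ sites and using (A.2), we get

$$b_{p+p'}^D\le b_p^D+b_{p'}^D\circ S^{-p},\qquad b_{2p}^{(D+D')/2}\le b_p^D+b_p^{D'}\circ S^{-p}.$$

By Kingman's subadditive ergodic theorem, $b_p^D/p$ converges to a constant $R(D)$, almost surely and in mean, along the multiples of any large integer. The function $R$ is nonincreasing and midpoint convex, hence convex and continuous.

If $p'-p$ is bounded, then so is $H_p-\bar H_{[g-p',-1]}$. Comparison with the levels $D\pm\epsilon$ gives the asserted limit, and monotonicity gives it for all $D$ at once. Clearly $R(D)=0$ for large $D$. The Shannon–McMillan–Breiman theorem, applied to the cylinder of $\omega$, gives $R\le\kappa$.

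It remains to show that $R(0+)\ge\kappa$. Fix $\epsilon>0$. Quantize $x_t$ by finitely many intervals whose endpoints are not atoms, so that the quantized process has entropy $\kappa'>\kappa-\epsilon$. Choose $\gamma>0$ so that Hamming balls of radius $2\gamma p$ contain at most $e^{\epsilon p/2}$ quantized words of length $p$. Choose $\delta>0$ so that $x_0$ is within $\delta$ of an endpoint with probability less than $\gamma$.

For almost every $\omega$ and large $p$, the inequality $H(\eta)\le\gamma\delta^2p$ then forces the quantized words of $\eta$ and $\omega$ to differ in at most $2\gamma p$ places. Call a word *heavy* if its probability exceeds $e^{-p(\kappa'-\epsilon)}$. At most $e^{p(\kappa'-\epsilon/2)}$ words lie within distance $2\gamma p$ of a heavy word. By the Shannon–McMillan theorem, the word of $\omega$ is not among them with probability tending to one. On that event $F(\gamma\delta^2p)\le e^{-p(\kappa'-3\epsilon/2)}$. Thus $R(0+)\ge\kappa-5\epsilon/2$. ∎

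### A.3. Switching

Fix homoclinic points $\zeta,\zeta'$ such that

$$\Delta=\sum_t\{x_t(\zeta)-x_t(\zeta')\}^2>0.$$

Such a pair exists because $\phi$ is not constant. Define

$$V=\sum_t\{U(S^t\zeta')-U(S^t\zeta)\},\qquad \delta(z)=\sum_t\big[\{z_t-x_t(\zeta')\}^2-\{z_t-x_t(\zeta)\}^2\big].$$

Write $\delta(\omega)$ for $\delta(x(\omega))$. This is a continuous function on $\Sigma$, with $\delta(\zeta)=\Delta$ and $\delta(\zeta')=-\Delta$.

For large $L$, let $w$ and $w'$ be the words of $\zeta$ and $\zeta'$ on $[-L,L]$, and put $\epsilon_L=L\theta^{L/2}$. A *set of slots* is a finite set $T$ of integers at mutual distances at least $2L+2g+1$. The *switch* at $t\in T$ replaces $w$ by $w'$ on $[t-L,t+L]$. Separating the terms at distance less than $L/2$ from $t$ from the remaining terms gives three estimates.

- The exponent in (A.1) for the switch is $V+O(\epsilon_L)$.
- The switch changes $\sum_{j\in I}(z_j-x_j)^2$ by $\delta(S^tz)+O(\epsilon_L)$ if $[t-L,t+L]\subset I$. It changes this sum by $O(\epsilon_L)$ if $[t-L,t+L]$ is disjoint from $I$. We call $\delta(S^tz)$, respectively $0$, the *cost* of the slot.
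- If $\omega$ shows $w$ at $t$, then $\delta(S^t\omega)=\Delta+O(\epsilon_L)$.

Let $J(\eta)$ be the set of slots at which $\eta$ shows $w$ or $w'$. Let $\Theta(\eta)$ be the proportion of these that show $w'$, with $\Theta=0$ if $J$ is empty. Write $\lambda(y)=e^y/(1+e^y)$.

**LEMMA 3.** *Let $G$ be $(z,I)$-Gibbs, and suppose that every slot has a cost in $[d_1,d_2]$. Outside an event of $G$-probability at most $3e^{-c|T|}$, we have $|J|\ge c|T|$ and*

$$\lambda(V-\beta d_2)-C\epsilon_L\le\Theta\le\lambda(V-\beta d_1)+C\epsilon_L .$$

*The constants do not depend on $z,I,T$ and are uniform for bounded $\beta$. Only $c$ depends on $L$.*

*Proof.* By finite energy, $|J|$ stochastically dominates a binomial variable with $|T|$ trials and a fixed positive success probability. Now condition on $J$ and on all coordinates outside the intervals $[t-L,t+L]$, $t\in J$. Given the other slots of $J$, any one of them shows $w'$ with log-odds between $V-\beta d_2-C\epsilon_L$ and $V-\beta d_1+C\epsilon_L$. The number showing $w'$ therefore lies stochastically between two binomial variables. Hoeffding's inequality, with deviation $\epsilon_L$, completes the proof. ∎

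### A.4. A Conditional Limit Theorem

From now on $\omega$ is fixed in the set of full measure on which Lemma 2 holds and on which backward ergodic averages of cylinders converge for every power of $S$. Call a sequence of pairs $(p,r)$ with $p\to\infty$ *$\beta$-regular* if

$$e^{\beta r}Z_p\le e^{o(p)}F(r).\tag{A.4}$$

This holds with $\beta=0$ if $F(r)=e^{-o(p)}$. It also holds if $r/p\to D>0$ and $-\beta$ is a subgradient of $R$ at $D$. To see this, cut the range of $H/p$ into intervals of length $\epsilon$. Lemma 2 gives

$$\limsup p^{-1}\log Z_p\le\beta\epsilon-\inf_{D'>0}\{\beta D'+R(D')\}=\beta\epsilon-\beta D-R(D),$$

while $F(r)=e^{-pR(D)+o(p)}$.

Along a regular sequence, for fixed $u$ and uniformly over events $B$,

$$\mu(B\cap\{H\le r+u\})\le e^{\beta(r+u)}Z_pG^\omega_{\beta,p}(B)\le e^{o(p)}F(r)\,G^\omega_{\beta,p}(B).\tag{A.5}$$

**LEMMA 4.** *Let $(p,r)$ be $\beta$-regular.*

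(i) *For each real $u$, all limit points of $F(r+u)/F(r)$ lie in a compact subset of $(0,\infty)$ that does not depend on $\omega$.*

(ii) *Under* (D), *for every cylinder $A$ and every real $u$,*

$$F_A(r+u)/F(r)\to G_\beta^\omega(A)\,e^{\beta u}.$$

*Proof. Step 1: double counting.* Take as slots the multiples $t$ of $2L+2g+1$ for which $\omega$ shows $w$ at $t$, and for which $[t-L,t+L]$ lies in $[-p,-1]$ and avoids the coordinates of $A$. By the ergodic theorem there are at least $cp$ of them. Each has cost $\Delta+O(\epsilon_L)$.

Put $y=r+u$. Then

$$\int_{A\cap\{H\le y,\ J\ne\emptyset\}}(1-\Theta)\,d\mu=\sum_{t\in T}\int_{A\cap\{H\le y,\ w\text{ at }t\}}\frac{d\mu}{|J|}.$$

The switch at $t$ preserves $A$ and $J$. Applying (A.1) to each term shows that this sum lies between the two numbers

$$e^{-V\pm C\epsilon_L}\int_{A\cap\{H\le y+\Delta\pm C\epsilon_L\}}\Theta\,d\mu .$$

By Lemma 3 and (A.5), we may take $J\neq\emptyset$ and $\Theta=\lambda(V-\beta\Delta)+O(\epsilon_L)$ in these integrals, with an error $o(F(r))$. Also $\lambda(y')/(1-\lambda(y'))=e^{y'}$ for every $y'$. Taking $L$ large, we obtain for each $\epsilon\in(0,1)$

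$$(1-\epsilon)F_A(y+\Delta-\epsilon)-o(F(r))\le e^{\beta\Delta}F_A(y)\le(1+\epsilon)F_A(y+\Delta+\epsilon)+o(F(r)).\tag{A.6}$$

Take $A=\Sigma$ and $\epsilon=\min(1,\Delta)/2$. Finitely many applications of the left inequality, together with the monotonicity of $F$, prove (i).

*Step 2: product form.* Consider any subsequence. By (i) and Helly's theorem, there is a further subsequence along which $F_A(r+\cdot)/F(r)$ converges for every cylinder $A$. The limit is a right-continuous nondecreasing function $\Phi_A$, and convergence holds at its continuity points.

Letting $\epsilon\to0$ in (A.6) gives $\Phi_A(u+\Delta)=e^{\beta\Delta}\Phi_A(u)$. This holds first off a countable set, and then everywhere by right continuity. By (D), the available values of $\Delta$ generate a dense subgroup of $\mathbb R$. The right-continuous function $e^{-\beta u}\Phi_A(u)$ has all of them as periods, so it is a constant $\nu(A)$.

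The limits are thus continuous, and convergence holds at every $u$. In particular $\nu(\Sigma)=1$. Since $\nu$ is finitely additive on cylinders and $\Sigma$ is compact, it extends to a probability measure.

*Step 3: identification.* Let $\tau$ be any replacement as in (A.1), and let $V_\tau(\eta)$ be the exponent there. The differences $H_p\circ\tau-H_p$ converge uniformly to a continuous function $W_\tau$. For a cylinder $A$ in the domain of $\tau$,

$$F_{\tau A}(r)=\int_Ae^{V_\tau}\,1\{H_p\circ\tau\le r\}\,d\mu .$$

By Step 2, $\nu(\tau A)/\nu(A)$ lies between

$$\exp(\inf_AV_\tau-\beta\sup_AW_\tau)\quad\text{and}\quad\exp(\sup_AV_\tau-\beta\inf_AW_\tau),$$

with $\nu(\tau A)=0$ if $\nu(A)=0$. Subdividing $A$ gives $\nu(\tau A)=\int_Ae^{V_\tau-\beta W_\tau}d\nu$. So $\nu$ is $(x(\omega),(-\infty,-1])$-Gibbs, and Subsection A.1 shows that $\nu=G_\beta^\omega$. ∎

### A.5. Neighbors Do Not Come in Clusters

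**LEMMA 5.** *For almost every $\omega$, every $\beta$-regular sequence with $\beta>0$, and every real $u$,*

$$\sum_{k=1}^{4p}\mu\{H\le r+u,\ H\circ S^k\le r+u\}=o(F(r)).$$

*Proof.* Put $G=G^\omega_{\beta,p}$, and let $G'=Z_p^{-1}e^{-\beta H\circ S^k}\mu$. The measure $G'$ is $(z',I')$-Gibbs, with $z'_t=x_{t-k}(\omega)$ and $I'=[k-p,k-1]$. Inequality (A.5) also holds for $H\circ S^k$ and $G'$.

It therefore suffices to find events $B=B_{p,k}$ with $G(B)+G'(B^c)\le Ce^{-cp}$, uniformly in $k\le4p$. We shall find at least $cp$ slots whose cost is at least $d_2$ for $G$ and at most $d_1$ for $G'$. The levels $d_1<d_2$ will come from a finite list that does not depend on $L$. For large $L$, Lemma 3 then shows that $B$ can be taken to be the event that $\Theta$ exceeds the midpoint of $\lambda(V-\beta d_2)$ and $\lambda(V-\beta d_1)$.

Choose $K$ so that $\delta>\Delta/2$ on the cylinder $A_1$ of $\zeta$ on $[-K,K]$, and $\delta<0$ on the corresponding cylinder $A_2$ of $\zeta'$. There are three cases.

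*Case 1: $k\ge p/2$.* Use slots whose intervals lie in $[-p,-p/2)$ and for which $S^t\omega\in A_1$. Their cost exceeds $\Delta/2$ for $G$ and is $0$ for $G'$. The ergodic theorem supplies $cp$ of them.

In the other two cases we use slots whose intervals lie in $[-p/2,-1]$. Their costs are $\delta(S^t\omega)$ for $G$ and $\delta(S^{t-k}\omega)$ for $G'$.

*Case 2: $2K+2g<k<p/2$.* Choose $cp$ candidate slots greedily, so that all intervals of radius $K+g$ centered at the points $t$ and $t-k$ are disjoint. By finite energy, the number of candidates with $S^t\omega\in A_1$ and $S^{t-k}\omega\in A_2$ dominates a binomial variable with fixed success probability. It is thus at least $c'p$, except on a set of $\omega$ of probability $Ce^{-c'p}$. The Borel–Cantelli lemma handles all these $k$ simultaneously. The levels are $0$ and $\Delta/2$.

*Case 3: $1\le k\le2K+2g$.* The function $\delta-\delta\circ S^{-k}$ has mean zero. It is not identically zero, because $S^k$ is ergodic and $\delta$ is continuous and nonconstant. Hence there are levels $d_1<d_2$ and a cylinder on which $\delta>d_2$ and $\delta\circ S^{-k}<d_1$. The ergodic theorem again supplies $cp$ slots. ∎

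### A.6. Proof of Theorem 1

*Part* (i). Put $N=n/\ell$ and $L=\lfloor\gamma\log N\rfloor$. Choose $\gamma>0$ so small that eventually $\kappa(p+2L+1)\le(1-2\gamma)\log N$. Let $B$ be the cylinder of $\omega$ on $[-p-L,L]$. By the Shannon–McMillan theorem, $\mu(B)\ge N^{\gamma-1}$ with probability tending to one.

On that event, the number of $i\le n$ with $S^i\eta\in B$ has conditional mean at least $\ell N^\gamma$. By (A.2), its variance is at most $C\log N$ times its mean. So it is at least $\ell$ with probability tending to one. Each such $i$ has $H(S^i\eta)\le C\theta^{2L}$. All $\ell$ neighbors are then within distance $C\theta^L$ of $\mathbf x$, and (C) gives $|\hat m-x_0^*|\le C\theta^{sL}$.

*Preparation for part* (ii) *and for Theorem 2.* Suppose that $p=O(\log n)$ and $p^{-1}\log(n/\ell)\to a\in[0,\kappa)$. Then $p\to\infty$. If $a>0$, let $-\beta$ be a subgradient of $R$ at $D_a$, so that $\beta>0$. If $a=0$, let $\beta=0$. All probabilities below are conditional on $\omega$.

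For $b>0$ put

$$r(b)=\min\{r:nF(r)\ge b\ell\}.$$

If $a>0$, then $r(b)/p\to D_a$, because $R$ is strictly decreasing where it is positive. If $a=0$, then $F(r(b))=e^{-o(p)}$. In either case $(p,r(b))$ is $\beta$-regular. Since $nF(r(b)-1)<b\ell$, Lemma 4(i) gives $nF(r(b)+u)=O(\ell)$ for fixed $u$.

Write $H_i=H(S^i\eta)$. For fixed $b$ and $u$ we claim that

$$\sum_{0<|i-j|\le4p}P\{H_i\le r(b)+u,\ H_j\le r(b)+u\}=o(\ell^2).\tag{A.7}$$

For $a>0$ this follows from Lemma 5. For $a=0$ we have $\ell=n^{1-o(1)}$, so the trivial bound $O(p\ell)$ suffices.

Finally, let $\tilde H(\eta)$ be the value of $H$ at a fixed representative of the cylinder of $\eta$ on $[-2p,p]$. Then $|\tilde H-H|\le C\theta^p$. Consider events defined by a fixed cylinder and by $\tilde H$. By (A.2), two such events at times more than $4p$ apart are independent up to a factor $1+O(\theta^p)$.

*Part* (ii). Passing to a subsequence, we may assume the setting just described. Put $\gamma=(\max\phi-\min\phi)/2$, and fix a cylinder $A$ on which $\phi\le\max\phi-\gamma$. Let $r=r(1/4)$. Define

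$$M=\#\{i:\tilde H(S^i\eta)\le r-1\},\qquad M_A=\#\{i:S^i\eta\in A,\ \tilde H(S^i\eta)\le r-2\}.$$

For large $n$ we have $EM\le nF(r-\frac12)<\ell/4$.

Changing the coordinates in a fixed finite interval changes $H$ by a bounded amount. Finite energy therefore gives $F_A(r-3)\ge cF(r-C)$. By Lemma 4(i), $EM_A\ge c_1\ell$ for large $n$, where $c_1>0$ does not depend on $\omega$.

If $M\le\ell$, every index counted by $M_A$ belongs to $\mathcal N$. Hence the number of $i\in\mathcal N$ with $S^i\eta\in A$ is always at least

$$M_A\{1-(M-1)/\ell\}.$$

By (A.7) and near independence,

$$E\{M_A(M-1)\}\le(1+o(1))\,EM_A\,EM+o(\ell^2).$$

So the expected number of such neighbors is eventually at least $c_1\ell/2$. It follows that, for almost every $\omega$,

$$\limsup E(\hat m\mid\omega)\le\max\phi-c_1\gamma/2 .$$

The event $x_0^*>\max\phi-c_1\gamma/4$ has positive probability, since $\mu$ has full support. Jensen's inequality and Fatou's lemma complete the proof. ∎

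### A.7. Proofs of Theorem 2 and Corollary 1

*Properties of $\beta(a)$.* Let $-\beta$ be any subgradient of $R$ at a point $D>0$. Lemma 4(ii) gives $F(Dp+1)/F(Dp)\to e^\beta$, so the subgradient is unique. Being convex, $R$ is then continuously differentiable. It follows that $\beta(a)$ is continuous and nondecreasing, and that it vanishes only at $a=0$.

Suppose that $\beta(a)$ stayed bounded as $a\uparrow\kappa$. Take the slots of Step 1 in the proof of Lemma 4, with a fixed large $L$, and take $r=D_ap$. By Lemma 3 and (A.5), for large $p$ some $\eta$ with $H(\eta)\le D_ap$ shows $w'$ at $cp$ of these slots, where $c>0$ does not depend on $a$. At each such slot $\omega$ shows $w$, so the slot contributes at least $\Delta/2$ to $H(\eta)$. Thus $D_a\ge c\Delta/2$. This contradicts $D_a\to0$.

*Means and variances.* Write $G=G_\beta^\omega$. For every $\epsilon>0$,

$$nF(r(b)-\epsilon)<b\ell\le nF(r(b)).$$

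Lemma 4(ii) therefore gives

$$nF_A(r(b)+u)/\ell\to b\,G(A)\,e^{\beta u}.\tag{A.8}$$

Let $M(A,b)$ count the $i\le n$ with $S^i\eta\in A$ and $H_i\le r(b)$. The limit in (A.8) is continuous in $u$. So replacing $H$ by $\tilde H$, or "$\le$" by "$<$", changes this count by $o(\ell)$ in mean. For the count defined by $\tilde H$, near independence and (A.7) bound the variance by $O(\ell)+o(\ell^2)$.

*Part* (i). If $\ell\to\infty$, we conclude that $M(A,b)/\ell\to bG(A)$ in probability. With probability tending to one, $\mathcal N$ contains every $i$ with $H_i\le r(1-\epsilon)$ and no $i$ with $H_i>r(1+\epsilon)$. Hence the empirical law of $\{S^i\eta:i\in\mathcal N\}$ converges weakly to $G$ in probability. Integrating $\phi$ gives $\hat m\to m_\beta(\omega)$.

*Part* (ii). Let $\ell$ be fixed. Consider the points $(S^i\eta,\ nF(H_i)/\ell)$ in $\Sigma\times[0,\infty)$. Their second coordinate is less than $b$ exactly when $H_i<r(b)$. Let $B$ be a finite union of sets of the form $A\times[b,b')$. Up to an error $o(1)$ in mean, the number of points in $B$ is a sum of indicators $\xi_i$ defined through $\tilde H$, with $E\xi_i=O(1/n)$. By (A.8), its mean tends to $\ell\,(G\otimes\mathrm{Leb})(B)$.

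By Arratia, Goldstein and Gordon (1989, Theorem 1), the total variation distance between $\sum\xi_i$ and the Poisson law with the same mean is at most a constant times

$$\sum_{|i-j|\le4p}E\xi_i\,E\xi_j+\sum_{0<|i-j|\le4p}E\xi_i\xi_j+\sum_iE\big|E(\xi_i-E\xi_i\mid\xi_j,\ |j-i|>4p)\big|.$$

The first sum is $O(p/n)$. The second is $o(1)$ by (A.7). For the third, apply (A.2) to intersections of a left, a middle and a right event. This shows that conditioning on both outer blocks changes $E\xi_i$ by a factor $1+O(\theta^p)$, so the third sum is $O(\theta^p)$.

Thus both the means and the void probabilities converge for all such $B$. By Kallenberg's criterion (Kallenberg, 1983, Theorem 4.7), the point process converges to the Poisson process with intensity $\ell\,G\otimes\mathrm{Leb}$. In that process the second coordinates are distinct, and the first coordinates of the $\ell$ lowest points are independent with law $G$. This proves (ii). The formula for the mean squared error follows by bounded convergence.

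*Corollary 1.* Put $r=Dp$ and $\beta=-R'(D)>0$. By Lemma 2, $nF(r)\ge e^{cp}$. The number of $i$ with $S^i\eta\in A$ and $\tilde H(S^i\eta)\le r+u$ has variance $O(p\,nF(r))+o((nF(r))^2)$. By Lemma 4(ii), this count divided by $nF(r)$ tends to $G(A)e^{\beta u}$ in probability. As before, the same holds with $H$ in place of $\tilde H$.

For fixed $u>0$, the weights $k(\sqrt{H_i/r})$ tend to $k(1)$ uniformly on $r-u\le H_i\le r$. The remaining points of the ball have bounded weights and form an asymptotic fraction $e^{-\beta u}$ of it. Letting $u\to\infty$ proves the corollary. ∎

## REFERENCES

1. J. Aaronson, H. Nakada, O. Sarig, and R. Solomyak, Invariant measures and asymptotics for some skew products, *Israel J. Math.* **128** (2002), 93–134.
2. R. Arratia, L. Goldstein, and L. Gordon, Two moments suffice for Poisson approximations: The Chen–Stein method, *Ann. Probab.* **17** (1989), 9–25.
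3. K. Barański, Y. Gutman, and A. Śpiewak, On the Shroer–Sauer–Ott–Yorke predictability conjecture for time-delay embeddings, *Comm. Math. Phys.* **391** (2022), 609–641.
4. K. Barański, Y. Gutman, and A. Śpiewak, Predicting dynamical systems with too few time-delay measurements: Error estimates, arXiv:2401.15712, 2024.
5. G. Biroli and M. Mézard, Kernel density estimators in large dimensions, arXiv:2408.05807, 2024.
6. R. Bowen, "Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms," Lecture Notes in Math. 470, Springer, Berlin, 1975.
7. K. L. Chung and P. Erdős, Probability limit theorems assuming only the first moment, I, *Mem. Amer. Math. Soc.* **6** (1951).
8. A. Dembo and I. Kontoyiannis, Source coding, large deviations, and approximate pattern matching, *IEEE Trans. Inform. Theory* **48** (2002), 1590–1615.
9. R. L. Dobrushin and B. Tirozzi, The central limit theorem and the problem of equivalence of ensembles, *Comm. Math. Phys.* **54** (1977), 173–192.
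10. P. Grassberger and I. Procaccia, Estimation of the Kolmogorov entropy from a chaotic signal, *Phys. Rev. A* **28** (1983), 2591–2593.
11. O. Kallenberg, "Random Measures," 3rd ed., Academic Press, London, 1983.
12. Z.-Q. Lu, Nonparametric regression with singular design, *J. Multivariate Anal.* **70** (1999), 177–201.
13. D. S. Ornstein and B. Weiss, Entropy and data compression schemes, *IEEE Trans. Inform. Theory* **39** (1993), 78–83.
14. D. Ruelle, "Thermodynamic Formalism," Addison–Wesley, Reading, MA, 1978.
15. M. Schafgans and V. Zinde-Walsh, Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750, 2026.
16. J. M. Van Campenhout and T. M. Cover, Maximum entropy and conditional probability, *IEEE Trans. Inform. Theory* **27** (1981), 483–489.
17. D. Viswanath, X. Liang, and K. Serkh, Metric entropy and the optimal prediction of chaotic signals, *SIAM J. Appl. Dyn. Syst.* **12** (2013), 1085–1113.
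18. E.-H. Yang and J. C. Kieffer, On the performance of data compression algorithms based upon string matching, *IEEE Trans. Inform. Theory* **44** (1998), 47–65.
19. R. Zamir and K. Rose, Natural type selection in adaptive lossy compression, *IEEE Trans. Inform. Theory* **47** (2001), 99–111.
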